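\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Strategy-Proof Welfare Maximization for Participatory Budgeting:\\ Shift-Invariant and Additive Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapsack Voting is both welfare-maximizing and strategy-proof when a voter's cost is the $\ell_1$ distance between her ideal budget and the outcome. We ask which other convex costs allow this combination for every number of voters, with $m\ge3$ divisible projects. Suppose the cost depends only on the difference between ideal and outcome, and treats projects symmetrically. We show that, up to scale, there are exactly four possibilities: the $\ell_1$ distance, the largest shortfall on a project, the largest excess, and the sum of the last two. The $\ell_\infty$ distance is a fifth when $m=4$. Without the symmetry, we give a geometric condition that is necessary, and that is also sufficient when allocations are unbounded. In the unbounded setting, a norm admits a \emph{group} strategy-proof welfare maximizer if and only if it is an $\ell_\infty$ norm in some basis of the space of budget changes. Among costs that add up a convex penalty for each project's deviation from its ideal, only $\ell_1$ is possible on the interior of the budget set. The characterizations of strategy-proofness are unchanged if we allow randomization and a welfare loss that vanishes in large electorates.
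\end{abstract}

\section{Introduction}

A city that lets its residents divide a budget wants two things from its voting method. The outcome should be as good as possible for the voters in total, and nobody should profit from misreporting. In the absence of payments these goals usually conflict. Knapsack Voting is a notable exception. Goel, Krishnaswamy, Sakshuwong and Aitamurto \cite{goel} showed that it achieves both when a voter's cost is the $\ell_1$ distance from her ideal allocation (see also \cite{lindner}). For general additive concave utilities they obtained only a partial form of strategy-proofness.

Most later work on budget aggregation keeps the $\ell_1$ model and varies the mechanism. We keep the two goals and vary the model: \emph{for which preferences can welfare be maximized in a strategy-proof way?} We answer this question for two broad classes of convex costs. The answer includes new mechanisms, and it identifies the property of the $\ell_1$ model that makes Knapsack Voting work.

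\subsection{Modeling assumptions: budgets and costs}

\subsubsection{Voting models}
There are $n$ voters, $m\ge3$ projects and a budget $B$. We consider two sets $X$ of allocations.
\begin{itemize}
\item In the \emph{bounded setting}, $X=\{x\in\R^m:\sum_jx_j=B,\ 0\le x_j\le c_j\}$, where $c_j>0$ and $0<B<\sum_jc_j$. This is the fractional model of \cite{goel}, and it includes the simplex.
\item In the \emph{unbounded setting}, $X=\{x\in\R^m:\sum_jx_j=B\}$. Negative entries are revenues. This is also the problem of locating one facility in dimension $m-1$.
\end{itemize}
Let $X^\circ$ be the relative interior of $X$, and let $V=\{z\in\R^m:\sum_jz_j=0\}$ be the space of budget changes. We write $\one_S$ for the indicator vector of a set of projects, and $\one_j$ for $\one_{\{j\}}$. Adding a constant to all entries of a vector does not change its inner products with $V$, so we identify each vector of marginal values with its projection to $V$.

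Each voter reports an ideal allocation $p\in X$, and a mechanism maps the reports to an outcome in $X$.

\subsubsection{Utility models}
\begin{definition}[Cost model]
A \emph{cost model} assigns to each $p\in X$ a convex function $D_p:X\to[0,\infty]$ that vanishes exactly at $p$. We assume that $D_p(x)$ is finite and jointly continuous for $p,x\in X^\circ$. The model is
\begin{itemize}
\item \emph{shift-invariant} if $D_p(x)=\varphi(p-x)$ for a convex $\varphi:V\to\R$;
\item \emph{neutral} if it is shift-invariant and $\varphi$ is invariant under permutations of the projects;
\item \emph{additive} if $D_p(x)=\sum_jf_j(x_j,p_j)$, where $f_j(\cdot,t)\ge0$ is convex and vanishes exactly at $t$, and $f_j$ is finite and jointly continuous on the pairs arising from $X^\circ$.
\end{itemize}
\end{definition}

Shift-invariant models include all norms, their convex powers, and costs that treat underfunding and overfunding differently. Additive models are additive concave utilities in the sense of \cite{goel}, with an ideal amount for each project. They need not be shift-invariant. For example, they include the Kullback--Leibler divergence, which represents Cobb--Douglas preferences.

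A mechanism is \emph{welfare-maximizing} if its outcome minimizes the total reported cost. It is \emph{strategy-proof} if no voter can lower her cost by misreporting. It is \emph{group strategy-proof} if no coalition can strictly lower the costs of all its members by misreporting.

\begin{definition}[Aligned models]
A cost model is \emph{aligned} if for every $n$ it has a strategy-proof, welfare-maximizing mechanism. It is \emph{nearly aligned} if for every $\varepsilon>0$ there are infinitely many $n$ for which some randomized mechanism is strategy-proof in expectation and has expected total cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon n$ on every profile.
\end{definition}

Aligned models are nearly aligned. We impose no anonymity, continuity or tie-breaking requirement on mechanisms.

\subsection{Our contributions}

Write $z=p-x$ for a voter's vector of shortfalls. Our main result is a complete list of the aligned neutral models (Theorem~\ref{thm:neutral}).

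\begin{result}
In the bounded setting, a neutral model is aligned if and only if it is a positive multiple of a model in Table~\ref{tab}. No other neutral model is even nearly aligned.
\end{result}

\begin{table}[ht]
\centering
\caption{The aligned neutral models in the bounded setting.}\label{tab}
\begin{tabular}{llll}
\toprule
Model & Cost $\varphi(z)$ & Marginal values & Read as a ballot\\
\midrule
Total shortfall & $\sum_j\max(z_j,0)=\frac12\|z\|_1$ & $\one_S$ & approve a set\\
Largest shortfall & $\max_jz_j$ & $\one_j$ & name the best project\\
Largest excess & $\max_j(-z_j)$ & $-\one_j$ & name the worst project\\
Spread & $\max_jz_j-\min_jz_j$ & $\one_j-\one_k$ & name the best and the worst\\
$\ell_\infty$, for $m=4$ & $\max_j|z_j|$ & $\pm\one_j$ & name the best or the worst\\
\bottomrule
\end{tabular}
\end{table}

The list comes from a criterion that needs no symmetry (Theorem~\ref{thm:main}). The other voters can confine the outcome to a line in certain directions. Along such a line, all voters who want to move the same way must pull equally hard, since otherwise a lukewarm voter gains by posing as a keen one. We call this the \emph{three-slope condition}.

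\begin{result}
In the unbounded setting, a shift-invariant model is aligned if and only if $\varphi$ is the support function of a polytope that satisfies the three-slope condition. The condition is also necessary in the bounded setting.
\end{result}

Goel et al.\ observed that coalitions can manipulate Knapsack Voting. We determine when this can be avoided (Theorem~\ref{thm:group}).

\begin{result}
In the bounded setting, largest shortfall and largest excess are, up to scale, the only neutral models with group strategy-proof, welfare-maximizing mechanisms for all $n$. In the unbounded setting, a norm has such mechanisms if and only if it is the $\ell_\infty$ norm in some basis of $V$.
\end{result}

Finally, the strategy-proofness theorem of \cite{goel} extends to no other additive model (Theorem~\ref{thm:additive}).

\begin{result}
In either setting, a nearly aligned additive model is a multiple of the $\ell_1$ distance on $X^\circ$.
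\end{result}

\subsection{A discussion of the new models}

A voter with the largest-shortfall cost judges a budget by the project it neglects most. A voter with the largest-excess cost judges it by the project on which it wastes most. The spread adds these two complaints. For $m\ge5$, it and $\ell_1$ are the only neutral norms that are aligned, up to scale.

At a typical outcome, a voter's marginal values are one of the vectors in Table~\ref{tab}. We can read this vector as a ballot on where the next dollar should go. Total shortfall gives the per-dollar approval ballots of Knapsack Voting. The next three rows give plurality, veto and best--worst ballots. Two familiar formats are missing. The sum of the $K$ largest shortfalls gives $K$-approval ballots, and it is not aligned in the bounded setting for $2\le K\le m-2$. The cost $\sum_{j<k}|z_j-z_k|$ gives Borda ballots, and it is not aligned for $m\ge4$.

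The spread is related to the value-for-money comparisons of \cite{goel}. Suppose allocations are positive and there are no caps. Call $p_j/x_j$ the value-for-money of project $j$, and let a voter's cost be the logarithm of the ratio between her best and worst value-for-money. This is the spread of $\log p-\log x$. Taking logarithms and projecting to $V$ is a bijection from positive allocations to $V$. Our mechanism for the unbounded setting is therefore strategy-proof and welfare-maximizing for this cost as well.

\subsection{Related Work}

With two projects, the median is strategy-proof \cite{moulin} and minimizes total distance. The extension to the $\ell_1$ model is due to \cite{lindner,goel}. Freeman et al.\ \cite{freeman} placed it in the family of moving phantom mechanisms. Later work found strategy-proof mechanisms outside that family \cite{deberg} and measured the welfare cost of proportionality \cite{cembrano}. These papers all assume $\ell_1$ costs.

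The closest positive result for another model is due to Brandt et al.\ \cite{brandt}. They show that maximizing the Nash product is group strategy-proof for Leontief utilities. That rule maximizes welfare for the cost $\log\max_j(p_j/x_j)$, which is neither shift-invariant nor additive. Largest shortfall is its counterpart with differences in place of ratios. The impossibility theorems of \cite{brandt} for $\ell_1$ and $\ell_\infty$, of \cite{bai} for strictly convex norms, and of \cite{zhao} for general norms all involve a proportionality axiom, which we do not use. The pair-sum coordinates that we use for $m=4$ also appear in a proportional mechanism in \cite{zhao}.

In facility location, the Euclidean geometric median is manipulable \cite{kim}. El-Mhamdi et al.\ \cite{elmhamdi} quantify this using electorates that flatten the set of outcomes a voter can reach, an idea related to our pinned directions. The coordinate-wise median is a constant-factor approximation in every $\ell_q$ space \cite{gravin}. For $q=\infty$ we obtain the exact optimum, with group strategy-proofness, in every dimension. Group strategy-proof mechanisms for strictly convex norms are studied in \cite{tang}.

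The minimizers of total spread and total largest shortfall are known in tropical geometry as Fermat--Weber points \cite{lin,comaneci}. We know of no earlier study of their incentives. Our sufficiency proof borrows two ideas from optimization: decomposing a vector into sign-compatible circuits \cite{rock69}, and the superadditivity of convex functions along such vectors \cite{murota}.

\section{The three-slope condition: Equalizing the voters' pull}

Let $Q\subset V$ be a polytope with $0$ in its interior, and let $\varphi_Q(z)=\max_{g\in Q}g\cdot z$. A vertex $g$ is \emph{active} at $z$ if $g\cdot z=\varphi_Q(z)$.

An \emph{arrangement for $Q$} is a finite set $\cH$ of hyperplanes through the origin of $V$ such that $\varphi_Q$ is linear on each of its cells. Equivalently, $\cH$ contains the hyperplane orthogonal to each edge of $Q$. Since the edge directions span $V$, the hyperplanes meet only in $0$. A \emph{circuit} of $\cH$ is a nonzero vector $y$ whose span is an intersection of hyperplanes of $\cH$. The \emph{circuits of $Q$} are those of its smallest arrangement. In other words, they are the normals of the hyperplanes of $V$ spanned by edge directions of $Q$.

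\begin{definition}[Three-slope condition]
$Q$ has \emph{three slopes along $y$} if $g\cdot y\in\{\varphi_Q(y),\,0,\,-\varphi_Q(-y)\}$ for every vertex $g$. It is a \emph{three-slope polytope} if this holds along every circuit of $Q$.
\end{definition}

\begin{example}
For total shortfall, the vertices are $\one_S$, the edge directions are $\one_j$, and the circuits are the multiples of $\one_j-\one_k$. The slopes along $\one_j-\one_k$ are $1,0,-1$. For the sum of the two largest shortfalls with $m=5$, the circuit $(3,3,-2,-2,-2)$ has slopes $6,1,-4$, and the condition fails.
\end{example}

\begin{theorem}\label{thm:main}
Consider a shift-invariant model with cost $\varphi$.
\begin{enumerate}
\item[(a)] In the unbounded setting, if $\varphi=\varphi_Q$ for a three-slope polytope $Q$, then the model is aligned.
\item[(b)] In either setting, if the model is nearly aligned, then $Q=\partial\varphi(0)$ is a three-slope polytope and $\varphi=\varphi_Q$ on $X-X$.
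\end{enumerate}
\end{theorem}

\subsection{A strategy-proof mechanism}\label{sec:mech}

Let $\varphi=\varphi_Q$, and fix an arrangement $\cH$ for $Q$. In the bounded setting we require $\cH$ to contain all the hyperplanes $\{z_j=0\}$. Let $N$ contain one unit normal for each hyperplane of $\cH$, fix $x^0\in X$, and put
\[
\rho(x)=\sum_{e\in N}\big(e\cdot(x-x^0)\big)^2 .
\]
This function is strictly convex on $X$.

\begin{definition}[$\cH$-median]
Among the allocations in $X$ with the smallest total cost, the \emph{$\cH$-median} chooses the one that minimizes $\rho$.
\end{definition}

Say that $y$ \emph{conforms} to $z$ if, for every $e\in N$, the number $e\cdot y$ is zero or has the same strict sign as $e\cdot z$. The vectors conforming to $z$ form a pointed polyhedral cone whose extreme rays are generated by circuits. Hence every $z\ne0$ is a sum of circuits conforming to it.

\begin{lemma}\label{lem:exchange}
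Let $a$ and $b$ conform to the same vector, and let $F$ be $\rho$ or some $D_p$, extended to the hyperplane $\sum_jx_j=B$ by its formula. Then
\[
F(x+a)+F(x+b)\le F(x)+F(x+a+b).
\]
\end{lemma}
\begin{proof}
We have $(e\cdot a)(e\cdot b)\ge0$ for all $e\in N$. For $\rho$, the right side minus the left side is $2\sum_e(e\cdot a)(e\cdot b)$.

Now let $F=D_p$. For almost every $u$, the segment from $u$ to $u+b$ crosses the hyperplanes $p+H$, $H\in\cH$, one at a time and transversally. At a crossing with normal $e$, continuity of $F$ makes the gradient jump by a multiple $\lambda e$, and convexity gives $\lambda\,e\cdot b\ge0$. As $e\cdot b\neq0$, it follows that $\lambda\,e\cdot a\ge0$. So $(\nabla F(u+b)-\nabla F(u))\cdot a\ge0$ for almost every $u$. Integrating from $u=x$ to $u=x+a$ proves the inequality for almost every $x$, and continuity gives it for all $x$.
\end{proof}

\begin{lemma}\label{lem:block}
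Suppose a coalition changes the $\cH$-median from $x$ to $x'$ by misreporting. Then no $y\neq0$ conforming to $x'-x$ has the following property: for each member, with true ideal $p$, every vertex $g$ active at $p-x$ satisfies $g\cdot y=\varphi(y)$.
\end{lemma}
\begin{proof}
Suppose $y$ exists, and put $a=\delta y$ for a small $\delta>0$. Both $a$ and $b=x'-x-a$ conform to $x'-x$. The points $x+a$ and $x+b=x'-a$ are feasible: in the bounded setting, each of their coordinates lies between those of $x$ and $x'$.

For a member with ideal $p$ and report $p'$, the assumed property and the subadditivity of $\varphi$ give
\[
D_p(x+a)=D_p(x)-\varphi(a),\qquad D_{p'}(x'-a)\le D_{p'}(x')+\varphi(a).
\]
Apply Lemma~\ref{lem:exchange} to each non-member and add. If $T$ and $T'$ denote the total reported costs before and after the misreport, we get
\[
T(x+a)+T'(x'-a)\le T(x)+T'(x').
\]
So $x+a$ minimizes $T$ and $x'-a$ minimizes $T'$. The tie-breaking rule gives $\rho(x+a)>\rho(x)$ and $\rho(x'-a)>\rho(x')$. This contradicts Lemma~\ref{lem:exchange} for $\rho$.
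\end{proof}

\begin{lemma}\label{lem:sp}
If $Q$ has three slopes along every circuit of $\cH$, then the $\cH$-median is strategy-proof.
\end{lemma}
\begin{proof}
Suppose a voter with ideal $p$ moves the outcome from $x$ to $x'$ and gains. Write $x'-x=y_1+\dots+y_r$ as a sum of conforming circuits. Repeated use of Lemma~\ref{lem:exchange} gives
\[
\sum_l\big(D_p(x+y_l)-D_p(x)\big)\le D_p(x')-D_p(x)<0 .
\]
So $\varphi(p-x-y)<\varphi(p-x)$ for some $y=y_l$. Every vertex $g$ active at $p-x$ then has $g\cdot y>0$, and hence $g\cdot y=\varphi(y)$. This contradicts Lemma~\ref{lem:block}.
\end{proof}

Taking the smallest arrangement for $Q$ proves Theorem~\ref{thm:main}(a).

\subsection{Necessity of the condition}

Before proving Theorem~\ref{thm:main}(b), we establish two lemmas that hold for every cost model. A \emph{background} is a finite sum $G=\sum_lw_lD_{q_l}$ with real weights $w_l>0$. It stands for the rest of a large electorate.

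\begin{lemma}\label{lem:bloc}
Let the model be nearly aligned, and let $G$ be a background. Let $x,p,p'$ and the ideals in $G$ lie in $X^\circ$ (or anywhere in $X$, if the model is shift-invariant). Suppose that
\begin{enumerate}
\item[(i)] $x$ minimizes $G+D_{p'}$, and
\item[(ii)] either $p=x$, or $x$ minimizes $G+tD_p$ for some $t>1$.
\end{enumerate}
Then $x$ minimizes $G+D_p$.
\end{lemma}
\begin{proof}
Suppose not. If $p\ne x$, choose small $\eta,\theta>0$ and set $w=\theta t+1-\theta<t$ and
\[
T=G+\eta D_x+wD_p,\qquad T'=G+\eta D_x+\theta tD_p+(1-\theta)D_{p'} .
\]
If $p=x$, use the same definitions with $\theta=0$. By convexity, $G+D_p$ takes a value below its value at $x$ at some nearby point, where all the costs are finite. So $\gamma=T(x)-\inf T>0$ when $\eta$ and $\theta$ are small. By (i) and (ii), $T'-T'(x)\ge\eta D_x$. Also, $D_p$ has positive weight in $T'$. We will use the fact that $D_x$ is bounded away from zero outside any neighborhood of $x$, which follows from continuity and convexity.

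Take mechanisms with $\varepsilon\to0$ and $n\to\infty$. Divide the voters in proportion to the weights in $T$, up to rounding, and let $\xi$ be the random outcome. Let $\xi'$ be the outcome after voters of total weight $1-\theta$ switch their reports from $p$ to $p'$. Rounding changes each weight by a factor $1+o(1)$, and costs are nonnegative, so
\[
\E\,T(\xi)\le\inf T+o(1),\qquad \E\,T'(\xi')\le T'(x)+o(1).
\]
The switching voters have the same cost function. The standard argument of switching them one at a time therefore gives
\begin{equation}\label{eq:hybrid}
\E\,D_p(\xi)\le\E\,D_p(\xi').
\end{equation}

We first bound the left side. There is an $L>0$ such that $T+L(D_p-D_p(x))\ge T(x)-\gamma/2$ on $X$. If $p\ne x$, take $L=t-w$ and use (ii). If $p=x$, the inequality holds near $x$ by continuity, and elsewhere once $L$ is large. Taking expectations gives
\[
\E\,D_p(\xi)\ge D_p(x)+\gamma/(2L)-o(1).
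\]

For the right side, choose a neighborhood of $x$ on which $D_p\le D_p(x)+\gamma/(4L)$. Outside it, $T'-T'(x)\ge\kappa$ for some $\kappa>0$, and so $T'\le(1+T'(x)/\kappa)(T'-T'(x))$. There, $D_p$ is at most a constant multiple of $T'-T'(x)$. Hence $\E\,D_p(\xi')\le D_p(x)+\gamma/(4L)+o(1)$, which contradicts \eqref{eq:hybrid}.
\end{proof}

For $p,x\in X^\circ$, let $M_p(x)=-\partial D_p(x)\subset V$ be the set of marginal value vectors of a voter with ideal $p$. It is compact and convex. For a background $G$, put $M_G(x)=\sum_lw_lM_{q_l}(x)$. Then $x$ minimizes $G$ if and only if $0\in M_G(x)$.

Let $\Gamma(x)$ be the set of vectors $g$ such that $M_p(x)=\{g\}$ for some $p\in X^\circ$. Call $x$ \emph{regular} if $\Gamma(x)$ positively spans $V$. At a regular point, for each $b\in V$ there is a background with $M_G(x)=\{b\}$.

Almost every $x\in X^\circ$ is regular. To see this, fix a countable dense set of ideals. At almost every $x$, all their costs are differentiable. Given $v\ne0$, choose ideals $p_l$ from this set converging to $p=x+sv\in X^\circ$, with $s>0$. Their marginal vectors $g_l$ are bounded, because the convex functions $D_{p_l}$ are uniformly bounded near $x$. Convexity gives $g_l\cdot(p_l-x)\ge D_{p_l}(x)\to D_p(x)>0$. So $g_l\cdot v>0$ for large $l$. Thus $\Gamma(x)$ lies in no closed half-space through $0$, and it positively spans $V$.

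\begin{definition}[Pinned direction]
A nonzero $y\in V$ is \emph{pinned at $x$} if there are a finite Minkowski sum $K$ of sets $M_q(x)$ and a point $k\in K$ such that the cone $C$ generated by $k-K$ satisfies
\[
C=\{h:h\cdot y=0\}\qquad\text{or}\qquad\{h:h\cdot y>0\}\subseteq C\subseteq\{h:h\cdot y\ge0\}.
\]
\end{definition}

\begin{lemma}\label{lem:pin}
Let the model be nearly aligned and let $x$ be regular.
\begin{enumerate}
\item[(a)] $M_p(x)\subseteq M_x(x)$ for all $p\in X^\circ$. In particular, $0$ is interior to $M_x(x)$.
\item[(b)] If $y$ is pinned at $x$, then $g\cdot y$ takes only one positive value as $g$ ranges over $\Gamma(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $g\in M_p(x)$, choose $G$ with $M_G(x)=\{-g\}$. Then $x$ minimizes $G+D_p$. By Lemma~\ref{lem:bloc}, with true ideal $x$ and misreport $p$, it minimizes $G+D_x$. This says $g\in M_x(x)$. The last claim follows from regularity.

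(b) Suppose $M_p(x)=\{g\}$ and $M_{p'}(x)=\{g'\}$, with $0<g\cdot y<g'\cdot y$. Put $t=(g'\cdot y)/(g\cdot y)>1$. There is a $b$ such that $b+C$ contains $g'$ and $tg$ but not $g$. In the hyperplane case take $b=g'$, and in the half-space case take $g\cdot y<b\cdot y<g'\cdot y$. The sets $W(k-K)$ increase to $C$ as $W\to\infty$. So for large $W$, the set $b+W(k-K)$ also contains $g'$ and $tg$ but not $g$.

Put weight $W$ on each of the ideals defining $K$, and add a background whose marginal set is $\{-Wk-b\}$. The resulting $G$ has $-M_G(x)=b+W(k-K)$. Thus $x$ minimizes $G+D_{p'}$ and $G+tD_p$, but not $G+D_p$. This contradicts Lemma~\ref{lem:bloc}.
\end{proof}

Part (a) already rules out every cost model in which costs are differentiable at the ideal.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $M_p(x)=\partial\varphi(p-x)$ and $M_x(x)=Q$. Every $z\in X^\circ-X^\circ$ can be written as $p-x$ with $p\in X^\circ$ and $x$ regular. By Lemma~\ref{lem:pin}(a), any $g\in\partial\varphi(z)$ lies in $Q$. The subgradient inequalities at $z$ and at $0$ give
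\[
\varphi(z)\le g\cdot z\le\max_{h\in Q}h\cdot z\le\varphi(z).
\]
By continuity, $\varphi$ is the support function of $Q$ on $X-X$. Fix a regular $x$. The sets $M_p(x)$ are now $Q$ and all its exposed faces, and $\Gamma=\Gamma(x)$ is the set of exposed points of $Q$.

We next show that $Q$ is a polytope. We use two facts about a compact convex set with nonempty interior \cite[Theorems 18.7 and 18.8]{rock70}. It is the closed convex hull of its exposed points. It is also the intersection of its tangent half-spaces, meaning those that are the unique supporting half-space at some boundary point.

Let $Q$ contain the ball of radius $r>0$ about $0$. The outer unit normal $y$ of a tangent half-space is pinned, with $K=Q$ and $k$ a point of tangency. By Lemma~\ref{lem:pin}(b) and the first fact, each $g\in\Gamma$ either lies on the bounding hyperplane or has $g\cdot y\le0$. In the latter case its slack is at least $r$.

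Suppose distinct $g,g'\in\Gamma$ were at distance less than $r$. They would lie on the same tangent hyperplanes, and $g$ would have slack at least $r$ in all the other tangent half-spaces. By the second fact, both points $g\pm(g'-g)$ would lie in $Q$. This is impossible, since $g$ is exposed. So the bounded set $\Gamma$ is finite, and $Q$ is a polytope with vertex set $\Gamma$.

Finally, let $y$ be a circuit of $Q$. Let $K$ be the sum of the edges orthogonal to $y$, and let $k$ be the sum of their midpoints. Then $C=y^\perp$, so both $y$ and $-y$ are pinned. Lemma~\ref{lem:pin}(b) gives three slopes along $y$.
\end{proof}

\section{Neutral models: The complete list}

\begin{theorem}\label{thm:neutral}
For a neutral model in the bounded setting, the following are equivalent:
\begin{enumerate}
\item[(i)] it is aligned;
\item[(ii)] it is nearly aligned;
\item[(iii)] on $X-X$, its cost is a positive multiple of a cost in Table~\ref{tab}.
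\end{enumerate}
The same holds in the unbounded setting if, for $m=4$, we add the \emph{pair cost} $\max_{j<k}(z_j+z_k)$ to the table.
\end{theorem}

The combinatorial part of the proof is the following lemma, proved in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
If a three-slope polytope $Q$ is invariant under permutations of the projects, then $\varphi_Q$ is a positive multiple of a cost in Table~\ref{tab} or, for $m=4$, of the pair cost.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
By Theorem~\ref{thm:main}(b) and Lemma~\ref{lem:list}, it remains to construct the mechanisms and to exclude the pair cost in the bounded setting. We apply Lemma~\ref{lem:sp}. The first three constructions work directly in both settings.

\emph{Total shortfall.} Use the hyperplanes $z_j=0$. The circuits are the multiples of $\one_j-\one_k$, along which there are three slopes. This recovers the result of \cite{goel}.

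\emph{Largest shortfall and largest excess.} Use the hyperplanes $z_j=0$ and $z_j=z_k$. If the entries of $y$ take $s$ distinct nonzero values, the hyperplanes containing $y$ meet in a space of dimension $s-1$. So the entries of a circuit take one positive value, one negative value, and possibly zero. The slopes are these entries or their negatives.

\emph{The $\ell_\infty$ cost for $m=4$.} On $V$ we have
\[
\|z\|_\infty=\tfrac12\big(|z_1+z_2|+|z_1+z_3|+|z_1+z_4|\big).
\]
Use the hyperplanes $z_j=0$ and $z_j+z_k=0$. Up to permutation and scale, the circuits are $(1,-1,0,0)$ and $(1,1,-1,-1)$. The vertices $\pm\one_j$ have slopes in $\{1,0,-1\}$ along both.

\emph{Spread and pair cost, unbounded setting.} Use the hyperplanes $z_j=z_k$. The circuits are the vectors with two distinct entries. The vertices $\one_j-\one_k$ have slope zero, or plus or minus the difference of these entries. For $m=4$, the vertices $\one_j+\one_k$ have slopes in $\{2,0,-2\}$ along $(3,-1,-1,-1)$ and $(1,1,-1,-1)$.

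\emph{Spread, bounded setting.} Run the unbounded mechanism with $x^0\in X$. Its tie-breaking function is a multiple of $\|x-x^0\|_2^2$. It suffices to show that the outcome $x$ lies in $X$ whenever all the votes do. Suppose $x_j<0$, and move $x$ slightly in the direction $\one_j-\frac1m(1,\dots,1)$. Every voter has $z_j>0$, so $z_j$ is not her smallest shortfall. Up to a common shift of all entries, the move only lowers $z_j$, so no voter's spread increases. The distance to $x^0$ strictly decreases, since $x_j<x^0_j$. This contradicts the choice of $x$. The case $x_j>c_j$ is symmetric.

\emph{The pair cost fails in the bounded setting.} Take $x$ in the relative interior of a facet of $X$. After relabeling, the small feasible displacements $z$ from $x$ are those with $z_1\ge0$, or those with $z_1\le0$. The pair cost is even, so we may assume the former. Use the coordinates $a=(z_1+z_2,\,z_1+z_3,\,z_1+z_4)$. Then $x$ is the origin, the cost is $\|a\|_\infty$, and the constraint is $a_1+a_2+a_3\ge0$. The origin minimizes a weighted total cost exactly when the weighted sum of the marginal sets contains $-\lambda(1,1,1)$ for some $\lambda\ge0$.

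Take the following ideals, all scaled down so as to lie in $X$:
\[
G=D_{(1,1,0)}+2D_{(-3,2,2)}+D_{(2,-3,2)},\qquad p=(1,0,0),\qquad p'=(2,2,-3).
\]
The marginal set of $G$ at the origin is $\{(s-2,-s,0):0\le s\le1\}$. The marginal vectors of $p$ and $p'$ are $(1,0,0)$ and $(0,0,-1)$. So the origin minimizes $G+D_{p'}$ (take $s=1$) and $G+2D_p$ (take $s=0$). It does not minimize $G+D_p$, because $(s-1,-s,0)$ is never a multiple of $(1,1,1)$. By Lemma~\ref{lem:bloc}, the model is not nearly aligned.
\end{proof}

\section{Coalitions, and additive utilities}

\subsection{Group strategy-proofness}

Call a model \emph{group aligned} if for every $n$ it has a group strategy-proof, welfare-maximizing mechanism.

\begin{theorem}\label{thm:group}
\begin{enumerate}
\item[(a)] In the unbounded setting, a norm $\varphi$ on $V$ is group aligned if and only if $\varphi(z)=\max_l|g_l\cdot z|$ for some basis $g_1,\dots,g_{m-1}$ of $V$.
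\item[(b)] In the bounded setting, a neutral model is group aligned if and only if it is a positive multiple of largest shortfall or largest excess.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Suppose a coalition moves the $\cH$-median from $x$ to $x'$ and all its members gain. Put $d=x'-x$. For each member, every vertex $g$ active at $p-x$ has $g\cdot d>0$. By Lemma~\ref{lem:block}, it suffices to find a $y\neq0$ conforming to $d$ such that $g\cdot d>0$ implies $g\cdot y=\varphi(y)$ for every vertex $g$.

For (a), use the coordinates $a_l=g_l\cdot z$ and the hyperplanes $a_l=\pm a_k$. Let $y$ be the vector of signs of $d$ in these coordinates. It conforms to $d$ because the sign function is odd and nondecreasing. Each vertex $g=\pm g_l$ with $g\cdot d>0$ has $g\cdot y=1=\varphi(y)$.

For (b), use the hyperplanes $z_j=0$ and $z_j=z_k$. Let $S^+$ and $S^-$ be the sets of projects on which $d$ is positive and negative. Then $y=\one_{S^+}/|S^+|-\one_{S^-}/|S^-|$ conforms to $d$ and has the required property in both models.

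\emph{Necessity.} Let a norm be group aligned, in either setting. By Theorem~\ref{thm:main}(b), it is $\varphi_Q$ for a polytope with vertices $\pm g_1,\dots,\pm g_r$. Take any $y$ with all $g_l\cdot y\ne0$, and let $s_l$ be the sign of $g_l\cdot y$. We claim that the vertices $s_lg_l$ lie on a common proper face.

Otherwise their average is interior to $Q$. Then $h=\sum_ls_lg_l$ is interior to $wQ$ for some rational $w\in(0,r)$. Fix $x\in X^\circ$. Form an electorate with weight $w$ at $x$ and, for each $l$, weight $1$ at an ideal $p_l$ with $M_{p_l}(x)=\{s_lg_l\}$. Since $Q=-Q$, the origin is interior to $h+wQ$, so $x$ is the unique optimum. Now let all the voters at $p_1,\dots,p_r$ report $x+\delta y$. They are a strict majority, so by the triangle inequality that point becomes the unique optimum. For small $\delta>0$ they all gain, as $s_lg_l\cdot y>0$. This proves the claim.

By the claim, each such sign vector $(s_l)$ lies in the image of the linear map $z\mapsto(g_l\cdot z)_l$. The hyperplanes $g_l^\perp$ are distinct, so for each $l$ there are two such sign vectors that differ only in position $l$. The map is therefore onto $\R^r$. Thus the $g_l$ are independent, and they form a basis of $V$. This proves (a).

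In particular, $Q$ has $2(m-1)$ vertices. The three norms in Table~\ref{tab} have $2^m-2$, $m(m-1)$ and (for $m=4$) $8$ vertices. Each count exceeds $2(m-1)$, so (b) follows from Theorem~\ref{thm:neutral}.
\end{proof}

\subsection{Uniqueness of the $\ell_1$ model under additive utilities}

An additive model may use different penalties for different projects and for different ideal amounts. This freedom produces no new aligned models.

\begin{theorem}\label{thm:additive}
In either setting, if an additive model is nearly aligned, then there is an $s>0$ such that $D_p(x)=\frac s2\|p-x\|_1$ for all $p,x\in X^\circ$.
\end{theorem}

The proof, in Appendix~\ref{app:add}, applies Lemma~\ref{lem:pin} to transfers between two projects. In the bounded setting, $B-\frac12\|p-x\|_1$ is the Overlap utility $\sum_j\min(p_j,x_j)$ of \cite{goel}. So among additive models, the conclusion of their theorem forces their choice of utility.

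\section{Conclusions and open questions}

Knapsack Voting is strategy-proof because all voters who want a dollar moved from one project to another pull with the same force. For shift-invariant convex costs, the corresponding condition on circuits is necessary, and it is sufficient in the unbounded setting. For neutral models on a bounded budget set, four costs remain, and a fifth when $m=4$.

Our impossibility results concern total welfare in large electorates. They do not exclude mechanisms that are only Pareto efficient, and the welfare loss they establish depends on the model. The Leontief model \cite{brandt} shows that there are aligned models outside our two classes, and classifying those remains open. It would also be interesting to make Theorem~\ref{thm:main} explicit without neutrality. Is every aligned norm in the unbounded setting an $\ell_1$-sum of linear copies of the total shortfall, spread and $\ell_\infty$ norms?

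\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}

All vectors are represented in $V$, so their entries sum to zero. A \emph{root} is a nonzero multiple of some $\one_j-\one_k$. For $k\le m/2$, a \emph{$k$-split} is a vector with two distinct entries, one of which occurs $k$ times.

Let $g$ be a vertex and $y$ a circuit of $Q$. As $\sigma$ ranges over the permutations, the numbers $\sigma g\cdot y$ average to zero. They are not all equal, because neither vector is constant. So they take exactly one positive value and exactly one negative value, and
\begin{equation}\label{eq:orbit}
\max_\sigma\ \sigma g\cdot y=\varphi_Q(y)\qquad\text{for every vertex $g$ and every circuit $y$.}
\end{equation}

\paragraph{Step 1: the possible pairs.} We record two consequences, both symmetric in $g$ and $y$.
\begin{enumerate}
\item[(A)] At least one of $g$ and $y$ has only two distinct entries.
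\item[(B)] If one is a $k$-split with $k\ge2$, then the other is a $1$-split, a root, or an $l$-split with $\min(k,l)=2$ and $kl=m$.
\end{enumerate}
For (A), suppose both have three distinct entries. Match these in the same order, and reverse the order in $g$ by three adjacent transpositions. Each transposition strictly lowers the inner product. This gives four values, which is too many.

For (B), say $y$ is the $k$-split. The inner products are proportional to the sums of $k$ entries of $g$. If $g$ is an $l$-split, such a sum is a nonzero multiple of $i-kl/m$, where the overlap $i$ ranges over $0,\dots,\min(k,l)$. So either $l=1$, or $\min(k,l)=2$ and the middle value vanishes, which means $kl=m$.

Suppose instead that $g$ has entries $a>b>c$. Adding each of them to any $k-1$ of the remaining entries gives three distinct sums, so the sum using $b$ is zero. Hence the remaining entries all have the same value $u$: this is trivial for $m=4$, and for $m>4$ it follows from $1\le k-1<m-3$. We get $b+(k-1)u=0$, and the positive value is $a+(k-1)u$. Choosing two of $a,b,c$ and $k-2$ remaining entries also gives three distinct sums. So the positive value also equals $a+b+(k-2)u$. Thus $b=u=0$, and $g$ is a root.

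\paragraph{Step 2: one orbit of vertices.} Suppose the vertices are the permutations of a single $g$. Then $\varphi_Q$ is linear wherever the order of the coordinates is fixed. So the edge directions are roots, and by symmetry all roots occur. The circuits are then all the splits.

If $m=3$, testing against a $1$-split shows that the entries of $g$ take one positive and one negative value. So $g$ is a $1$-split or a root. If $m\ge4$, (B) with $k=2$ allows in addition an $m/2$-split. For $m\ge6$, (B) with $k=3$ excludes it. A $1$-split gives largest shortfall or largest excess, a root gives the spread, and a $2$-split with $m=4$ gives the pair cost.

\paragraph{Step 3: with several orbits, every vertex is a split.} From now on suppose there are at least two orbits. Then \emph{no edge direction is a root}. Otherwise every split would be a circuit. By \eqref{eq:orbit}, all vertices would then have the same sum of their $s$ largest entries for each $s$, and they would form one orbit.

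So each edge direction $e$ has two entries $e_j,e_k$ of the same strict sign. Suppose we can choose $e,j,k$ so that the other entries of $e$ are not all equal, or suppose $m=3$. The permutations of $e$ that fix $j$ and $k$ span $e$ and all roots on the other coordinates. This space has dimension $m-2$. Its normal is the projection of $e_k\one_j-e_j\one_k$ to $V$, which is thus a circuit with three distinct entries. By (A), every vertex is a split.

If no such choice exists, then $m\ge4$, and removing any pair of entries of the same strict sign from $e$ leaves equal entries. These have the opposite sign. Applying the same property to a pair of them forces $m=4$ and makes $e$ a multiple of a permutation of $(1,1,-1,-1)$. So $\varphi_Q$ is linear on the eight cells cut out by the planes $z_1+z_k=0$. Each cell contains the projection of some $\pm\one_j$ in its interior, and is therefore preserved by the permutations fixing $j$. The vertex active on that cell is fixed by these permutations. In this exceptional case, every vertex is a $1$-split.

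\paragraph{Step 4: all vertices are $1$-splits.} The two orbits are $\{a\one_j\}$ and $\{-b\one_j\}$ with $a,b>0$. Applying \eqref{eq:orbit} to a circuit $y$ and to $-y$ gives
\[
a\max_jy_j=b\max_j(-y_j),\qquad a\max_j(-y_j)=b\max_jy_j .
\]
So $a=b$ and $\varphi_Q=a\|\cdot\|_\infty$. For $m=3$ this is a multiple of total shortfall, and for $m=4$ it is in Table~\ref{tab}. For $m\ge5$, exactly $a\one_1$ and $a\one_2$ are active at $(1,1,-\frac2{m-2},\dots,-\frac2{m-2})$. They span an edge whose direction is a root, contradicting Step~3.

\paragraph{Step 5: some vertex is a $k$-split with $k\ge2$.} We are not in the exceptional case of Step~3, so some circuit has three distinct entries. By (B) it is a root. By \eqref{eq:orbit}, the difference between the two entries of a vertex is then the same for all vertices. After scaling, the vertices are the $\one_S$ with $|S|\in I$, for some set $I$ of at least two sizes.

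Every facet normal is a circuit. If all circuits are roots, it follows that $Q=\{g:g_j-g_k\le1\text{ for all }j,k\}$. This gives total shortfall.

Otherwise, by (B), some circuit $y$ is a split. Say it has $l$ positive entries. The sum of its $s$ largest entries is proportional to $\min\{s/l,\,(m-s)/(m-l)\}$. For $s<s'$ in $I$, applying \eqref{eq:orbit} to $y$ and $-y$ gives
\[
\frac sl=\frac{m-s'}{m-l},\qquad\frac s{m-l}=\frac{m-s'}{l}.
\]
Hence $l=m/2$ and $s+s'=m$. So $I=\{s,m-s\}$ with $2\le s<m/2$. Now (B) forces $s=2$, and $m\ge6$. At the point $(2,1,1,-\frac4{m-3},\dots,-\frac4{m-3})$, sets of size $m-2$ have value at most $8/(m-3)<3$. So exactly $\one_{\{1,2\}}$ and $\one_{\{1,3\}}$ are active there. They span an edge whose direction is a root, again contradicting Step~3. \qed

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:add}

By Fubini's theorem, almost every $x\in X^\circ$ is regular and has the following property: for each $j$ and almost every $t$, the function $f_j(\cdot,t)$ is differentiable at $x_j$. Fix such an $x$, and let $g_j(t)$ be minus this derivative. It is positive for $t>x_j$ and negative for $t<x_j$. For almost every $p$ we have $M_p(x)=\{(g_j(p_j))_j\}$.

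Let $I_j$ be minus the subdifferential of $f_j(\cdot,x_j)$ at $x_j$. The set $M_x(x)$ is the projection to $V$ of the box $\prod_jI_j$. It has nonempty interior by Lemma~\ref{lem:pin}(a), so at most one interval $I_j$ is a single point. Choose $k$ so that all intervals other than $I_k$ have positive length. For each $j\ne k$, both vectors $\pm(\one_j-\one_k)$ are facet normals of $M_x(x)$, and are therefore pinned. By Lemma~\ref{lem:pin}(b), the difference between entries $j$ and $k$ takes only one positive and one negative value on $\Gamma(x)$.

Since $m\ge3$, we can vary $p_j$ and $p_k$ independently near $x_j$ and $x_k$. So for almost all nearby $t^-<x_j<t^+$ and $u^-<x_k<u^+$, the four differences $g_j(t^\pm)-g_k(u^\pm)$ all occur on $\Gamma(x)$. The difference $g_j(t^+)-g_k(u^-)$ is positive, and $g_j(t^-)-g_k(u^+)$ is negative. The other two lie strictly between these, so they vanish:
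\[
g_j(t^+)=g_k(u^+),\qquad g_j(t^-)=g_k(u^-).
\]
Hence there are $\alpha,\beta>0$ such that, for every project $j$ (including $k$), $g_j(t)=\alpha$ for almost all $t$ slightly above $x_j$, and $g_j(t)=-\beta$ for almost all $t$ slightly below it.

Letting $t\to x_k$ in the subgradient inequality shows that $\alpha,-\beta\in I_k$. So $I_k$ also has positive length, and the directions $\one_i-\one_j$ are pinned for all $i\neq j$. Put $s=\alpha+\beta$. Any two entries of a vector in $\Gamma(x)$ therefore differ by $0$ or $\pm s$, and the vector has at most two distinct entries. For almost every $p$, the numbers $g_j(p_j)$ are positive on $S=\{j:p_j>x_j\}$ and negative on its complement, and both sets are nonempty. Thus $M_p(x)=\{s\one_S\}$.

It remains to show that $s$ does not depend on $x$. For each $j$, the description of $\alpha$ and $\beta$ above determines $s$ from $x_j$ alone. So there are functions $s_1,s_2$ with $s=s_1(x_1)=s_2(x_2)$ for almost every $x$. As $m\ge3$, the pair $(x_1,x_2)$ ranges over an open convex set in the plane. On each rectangle in that set, $s$ is constant almost everywhere, and by connectedness the constant is the same throughout.

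For almost every $p$, the convex functions $D_p(x)$ and $s\sum_j\max(p_j-x_j,0)$ now have the same gradient at almost every $x\in X^\circ$. Both vanish at $x=p$, so they coincide on $X^\circ$. Joint continuity extends this to every $p\in X^\circ$. \qed

\end{document}
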